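\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=0.92in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\setlist[enumerate]{leftmargin=*,itemsep=2pt,topsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\title[Task-information--state frontiers under progressive revelation]
{Can the Advice Arrive One Bit at a Time?\\
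Sharp Limits on Task-Information--State Frontiers Under Progressive Revelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Katende's frontier $p_b^*$ is the least number of state coordinates that serve a family of $m$ linear tasks when $b$ bits about the task are known in advance. Each budget $b$ is allowed its own advice code. We determine how closely a single code, read one bit at a time, can follow the whole frontier. If $q_b$ is the state that such a code needs after $b$ bits, then
\[
\sup_{\text{families}}\ \inf_{\text{codes}}\ \sup_b\ \frac{q_b}{p_b^*}=m^{1/5+o(1)}.
\]
When only alphabets of size at most $K$ matter, the worst loss is $\Theta(K^{1/4})$.

Additional bits remove the loss at a sharp threshold. Some code always satisfies $q_{4b}\le p_b^*$ for every $b$. For each $\alpha<4$, spending $\alpha b$ bits can still lose a power $m^{\gamma(\alpha)}$, where $\gamma(\alpha)>0$ and $\gamma(\alpha)=4^{-(\pi+o(1))/\sqrt{4-\alpha}}$ as $\alpha\uparrow4$. The threshold follows from a realization theorem: up to polylogarithmic factors, every possible frontier belongs to a family on which no code improves on time sharing between separate one-shot codes. The lower bounds are unconditional, use tasks that only read coordinates, and hold at every tolerance.
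\end{abstract}

\maketitle

\section{Problem and order of revelation}

Knowledge of a future task often accumulates gradually. A memory is compressed when the kind of query becomes known, and compressed again as the query is narrowed down. Katende \cite{Katende} found the exact exchange rate between task information and retained state for a single message. In the three worked examples of that paper, one code attains all the listed values: its first bits choose a group of tasks and its later bits refine the choice. The general theorem promises less, since it may choose unrelated codes for different budgets. We ask how far it can be strengthened to \emph{one code that is good at every length}.

We keep the model of \cite{Katende}. A family consists of linear tasks $T_u:\R^n\to\R^{r_u}$, not all zero, indexed by a set $\U$ of size $m$. For $C\subseteq\U$, let $T_C$ be the stack of the tasks in $C$ and put $r(C)=\rank(T_C)$. Advice confines the task to a cell $C$. A continuous encoder then compresses a point $x$ of the unit ball, after which $u\in C$ is disclosed and $T_ux$ must be recovered. This takes exactly $r(C)$ coordinates, so the least state with $b$ advice bits is
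\begin{equation}\label{eq:frontier}
p_b^*=\min_{\substack{\Pcal\text{ partition of }\U\\|\Pcal|\le2^b}}\ \max_{C\in\Pcal}r(C)
\end{equation}
by \cite[Theorem~2.2]{Katende}. An \emph{optimal $b$-bit code} labels the cells of a minimizer by distinct words of length $b$. All logarithms are to base $2$.

A \emph{progressive code} gives each task an infinite binary word; finite words are padded with zeros. Let $\Pcal_t$ group the tasks by their first $t$ bits, and put
\[
q_t=\max_{C\in\Pcal_t}r(C).
\]
After $t$ bits, $q_t$ coordinates are necessary. They are also sufficient at all times together, with no further access to $x$. Indeed, the row space of a cell contains those of its subcells, so each state can be taken to be a linear function of the previous one. Our lower bounds apply more generally to a \emph{chain}: a sequence of partitions with $|\Pcal_t|\le2^t$ in which each partition refines the one before.

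A progressive code can fall behind \eqref{eq:frontier} by keeping more state or by using more bits. For a bit allowance $\alpha\ge1$, define
\[
\Lambda_\alpha(m)=\sup_{\substack{\text{families of at}\\\text{most $m$ tasks}}}\ \inf_{\text{codes}}\ \sup_{b\ge0}\frac{q_{\floor{\alpha b}}}{p_b^*},
\qquad
\gamma(\alpha)=\limsup_{m\to\infty}\frac{\log\Lambda_\alpha(m)}{\log m}.
\]
For a horizon of $B$ bits and any number of tasks, define
\[
\Gamma(B)=\sup_{\text{families}}\ \inf_{\text{codes}}\ \max_{0\le b\le B}\frac{q_b}{p_b^*}.
\]
The designer of the code knows the family and has unlimited computing power.

Section~\ref{sec:state} finds the price in state: $\Gamma(B)=\Theta(2^{B/4})$ and $\gamma(1)=1/5$. For direct-sum families the loss is at most $2$, so the polynomial loss is caused by overlap. Section~\ref{sec:sharing} shows that time sharing is essentially all that a given frontier can guarantee. Section~\ref{sec:bits} finds the price in bits: the loss is polynomial for every $\alpha<4$ and disappears at $\alpha=4$.

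\section{The price in retained state}\label{sec:state}

The general upper bounds use two properties of $r$: it is monotone, and $r(C\cup C')\le r(C)+r(C')$. Their first consequence is the following.

\begin{lemma}[Truncated codes]\label{lem:trunc}
Let $0\le a\le b$. A set of tasks that share the first $a$ bits of an optimal $b$-bit code has rank at most $2^{b-a}p_b^*$. In particular, $p_b^*\le p_a^*\le2^{b-a}p_b^*$.
\end{lemma}

\begin{proof}
Such a set is covered by at most $2^{b-a}$ cells of rank at most $p_b^*$.
\end{proof}

For the nearly direct-sum families of \cite{Katende}, progressive revelation costs little. Let $c$ be the dimension of the intersection of all task row spaces, and put $d_u=\rank(T_u)-c$. The overlap deficit $\Delta$ is the maximum of $c+\sum_{u\in C}d_u-r(C)$ over nonempty $C$.

\begin{proposition}[Bounded overlap]\label{prop:direct}
Some progressive code satisfies $q_t\le2(p_t^*+\Delta)$ for all $t$.
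\end{proposition}

\begin{proof}
We may assume $d:=\sum_ud_u>0$. Lay out consecutive intervals of lengths $d_u/d$ in $[0,1)$, in nondecreasing order of length. Encode each task by the binary expansion of its left endpoint. Then $q_t\le c+2^{-t}d+\max_ud_u$. Some cell of an optimal $t$-bit code has $\sum_{u\in C}d_u\ge2^{-t}d$, so $c+2^{-t}d\le p_t^*+\Delta$. Also $\max_ud_u\le p_t^*$.
\end{proof}

For arbitrary families, one restart of the advice already gives the best possible order.

\begin{theorem}[Universal progressive codes]\label{thm:upper}
For every family of $m$ tasks:
\begin{enumerate}[label=\textup{(\alph*)}]
\item for each $B$, some progressive code has $q_t\le2^{\ceil{B/4}}p_t^*$ for all $t\le B$;
\item some progressive code has $q_t\le6m^{1/5}p_t^*$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $B=4D$ with $D$ an integer. Put
\[
g(b)=\log(p_0^*/p_b^*),\qquad w(b)=b-g(b).
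\]
By Lemma~\ref{lem:trunc}, both functions are nondecreasing, and both vanish at $0$. Call $\log(q_t/p_t^*)$ the \emph{lag} at time $t$. The lag never exceeds $g(t)$. If the first $t$ bits include the first $a$ bits of an optimal $b$-bit code, the same lemma bounds the lag by
\begin{equation}\label{eq:lag}
g(t)-a+w(b).
\end{equation}
Let $b_0\le B$ be the least integer with $g(b_0)\ge g(B)-D$.

First try an optimal $b_0$-bit code. For $b_0\le t\le B$ its lag is at most $g(B)-g(b_0)\le D$. For $t<b_0$ its lag is at most $\min\{g(t),\,w(b_0)-w(t)\}$. Hence either this code works, or some $t$ satisfies $g(t)>D$ and $w(b_0)>w(t)+D$. In the second case $t>D$, so $w(B)>w(D)+D=2D-g(D)$. Since $g(B)+w(B)=4D$, we obtain
\begin{equation}\label{eq:smallgain}
g(B)<2D+g(D).
\end{equation}

In that case, send an optimal $D$-bit code followed by an optimal $b_0$-bit code. For $t\le D$ the lag is at most $g(t)\le D$. For $D<t<b_0$ it is at most
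\[
g(t)-g(D)<g(B)-D-g(D)<D,
\]
by \eqref{eq:smallgain}. For $\max\{D,b_0\}\le t\le D+b_0$, take $a=t-D$ in \eqref{eq:lag}; the lag is at most $D+w(b_0)-w(t)\le D$. For $D+b_0\le t\le B$ it is at most $g(B)-g(b_0)\le D$.

(b) Apply (a) with $D=\ceil{(\log m)/5}$ and $B=4D$. Read the first $B$ bits of each word as a binary fraction, and order the tasks so that these fractions are $y_0\le\dots\le y_{m-1}$. Give task $i$ the binary expansion of $(y_i+i/m)/2$ as its new word. Both summands are nondecreasing in $i$. Therefore, if tasks $i$ and $j$ share $t$ new bits, then
\[
|y_i-y_j|<2^{1-t}\qquad\text{and}\qquad|i-j|<2^{1-t}m.
\]
For $t\le B$, a new cell meets at most three old cells of depth $t$, so its rank is at most $3\cdot2^Dp_t^*$. For $t>B$, a new cell contains at most $2^D$ tasks, each of rank at most $p_t^*$. Finally, $2^D\le2m^{1/5}$.
\end{proof}

The matching examples are \emph{coordinate families}. Each task reads a set of coordinates of $x$, and $r(C)$ is the number of coordinates read by some task in $C$. The tasks carry labels $x_j(u)\in\F_{2^{b_j}}$, $1\le j\le k$, and the coordinates are divided into disjoint \emph{layers}.

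A layer is specified by a set $A\subseteq[k]$ of active labels and, for each $j\in A$, a nonempty set $Y_j\subseteq\F_{2^{b_j}}$ of density $\pi_j$. Its coordinates are indexed by tuples $\omega=(\xi_j,\eta_j)_{j\in A}$ with $\xi_j,\eta_j\in\F_{2^{b_j}}$, and
\begin{equation}\label{eq:layer}
u\text{ reads }\omega\quad\Longleftrightarrow\quad \xi_jx_j(u)+\eta_j\in Y_j\ \text{ for every }j\in A.
\end{equation}
We may repeat all coordinates equally often, so the size of the layer can be any multiple of $\prod_{j\in A}2^{2b_j}$. If $A=\emptyset$, every task reads the whole layer.

Let $\rho(C)$ be the fraction of the layer read by $C$. If an active label $x_j$ is constant on $C$, then $\rho(C)\le\pi_j$. The next lemma is a converse: a cell with small $\rho(C)$ must concentrate on few values of some active labels. For nonempty $C$ and $I\subseteq[k]$, let $\nu_{C,I}(u)$ be the fraction of tasks in $C$ that agree with $u$ on all labels in $I$. Put
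\[
\pi_I=\prod_{j\in I}\pi_j\quad(I\subseteq A),\qquad
\Phi_C(u)=\sum_{\emptyset\ne I\subseteq A}\frac{\nu_{C,I}(u)}{\pi_I}.
\]

\begin{lemma}[Small rank forces concentration]\label{lem:spread}
Suppose $\rho(C)<1$ and $\theta>0$. The fraction of tasks $u\in C$ with $\Phi_C(u)\le\theta$ is at most $\theta\rho(C)/(1-\rho(C))$.
\end{lemma}

\begin{proof}
Let $C_0$ be the set of these tasks, and assume it is nonempty. Choose $\omega$ uniformly, and let $Z$ count the tasks in $C_0$ that read it. The values of a random affine function at two distinct field elements are independent and uniform. Thus each task reads $\omega$ with probability $\pi_A$. Two tasks whose active labels agree exactly on $I$ both read it with probability $\pi_A^2/\pi_I$. Hence $\E Z=\pi_A|C_0|$ and
\[
\E Z^2\le\pi_A^2\Bigl(|C_0|^2+|C|\sum_{u\in C_0}\Phi_C(u)\Bigr)
\le\pi_A^2\,|C_0|\,\bigl(|C_0|+\theta|C|\bigr).
\]
By Cauchy--Schwarz,
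\[
\rho(C)\ge\Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{|C_0|}{|C_0|+\theta|C|},
\]
which rearranges to the claim.
\end{proof}

Two labels and two layers are enough for the first lower bound. The large layer forces the early bits to describe the short label. The small layer responds only to the long label, so those bits are wasted later.

\begin{theorem}[Two incompatible budgets]\label{thm:lower}
Let $s\ge1$, $z=2^s$ and $N=z^{12}$. There is a coordinate family of $m=sz^5$ tasks with
\[
p_{2s}^*\le2N/z,\qquad p_{4s}^*\le2N/z^2,
\]
for which every chain has $q_{2s}>2^{-9}N$ or $q_{4s}>2^{-9}N/z$.
\end{theorem}

\begin{proof}
\emph{The tasks.} For each value of the long label $x_2\in\F_{z^4}$, create $sz$ tasks. We choose their short labels $x_1\in\F_{z^2}$ so that, for every integer $1\le v\le z$ and all sets $X_1,X_2$ of at most $v$ values,
\begin{equation}\label{eq:sparse}
\#\{u:x_1(u)\in X_1,\ x_2(u)\in X_2\}\le8sv.
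\end{equation}
Independent uniform choices achieve this with positive probability. Indeed, for $|X_1|=|X_2|=v$ the count is binomial with mean $sv^2/z\le sv$. A binomial variable is at least $\tau$ with probability at most $2^{-\tau}$ whenever $\tau$ is at least six times its mean \cite[Theorem~4.4]{MU}. There are at most $z^{6v}$ pairs $(X_1,X_2)$, so the failure probability is at most $\sum_{v\ge1}z^{6v}z^{-8v}<1$.

\emph{The layers.} The first layer has $N$ coordinates, both labels active, $\pi_1=1/z$ and $\pi_2=1/z^2$. The second has $N/z$ coordinates, only the long label active, and $\pi_2=1/z$. Sending $x_1$ takes $2s$ bits and leaves rank at most $N/z+N/z$. Sending $x_2$ takes $4s$ bits and leaves rank at most $N/z^2+N/z^2$.

\emph{The obstruction.} Put $\delta=2^{-9}$, and suppose a chain has $q_{2s}\le\delta N$ and $q_{4s}\le\delta N/z$. Call the cells of $\Pcal_{2s}$ coarse and those of $\Pcal_{4s}$ fine. There are at most $z^2$ coarse cells and at most $z^4$ fine cells.

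Fix a coarse cell $C$ and work in the first layer. For $I\in\{\{1\},\{2\},\{1,2\}\}$, call a value of $(x_j)_{j\in I}$ \emph{heavy} if more than a fraction $\pi_I/(12\delta)$ of $C$ takes it. There are at most $12\delta z$ heavy short labels, $12\delta z^2$ heavy long labels, and $12\delta z^3$ heavy pairs. Apply Lemma~\ref{lem:spread} with $\theta=1/(4\delta)$. At least half of the tasks in $C$ have $\Phi_C(u)>1/(4\delta)$, and each such task takes a heavy value of one of the three kinds. Thus at least $m/2$ tasks take a value that is heavy in their own coarse cell.

We now count these tasks. Each long label is carried by $sz$ tasks. Heavy long labels therefore account for at most
\[
z^2\cdot12\delta z^2\cdot sz=12\delta m
\]
tasks. By \eqref{eq:sparse} with $v=1$, each pair of labels is carried by at most $8s$ tasks. Heavy pairs therefore account for at most $z^2\cdot12\delta z^3\cdot8s=96\delta m$ tasks.

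For heavy short labels we use the nesting. Suppose a fine cell contains $v$ distinct long labels, and choose one task for each. In the second layer these representatives have $\Phi=z/v$ and $\rho\le\delta$. Lemma~\ref{lem:spread} with $\theta=z/v$ gives $v\le2\delta z$. The fine cell lies in a single coarse cell, which has at most $12\delta z$ heavy short labels. By \eqref{eq:sparse}, at most $8s\cdot12\delta z$ tasks of the fine cell carry one of them. Over all fine cells this gives at most $96\delta m$ tasks.

The three counts total $204\delta m<m/2$, a contradiction.
\end{proof}

\begin{corollary}[Price of progressive revelation]\label{cor:price}
For all $B\ge0$ and $m\ge2$,
\begin{equation}\label{eq:priceB}
\boxed{\,2^{\floor{B/4}-10}\le\Gamma(B)\le2^{\ceil{B/4}}\,}
\end{equation}
and
\begin{equation}\label{eq:pricem}
\boxed{\,2^{-11}\Bigl(\frac m{\log m}\Bigr)^{1/5}\le\Lambda_1(m)\le6m^{1/5}.\,}
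\end{equation}
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The lower bounds are trivial for $B<4$ and $m<32$. On the family of Theorem~\ref{thm:lower}, every code loses a factor greater than $2^{s-10}$ at time $2s$ or at time $4s$. For \eqref{eq:priceB}, take $s=\floor{B/4}$. For \eqref{eq:pricem}, take the largest $s$ with $s2^{5s}\le m$. Then $m<(s+1)2^{5(s+1)}$ and $s+1\le\log m$, so $2^s>\frac12(m/\log m)^{1/5}$.
\end{proof}

Serving two budgets that are announced in advance can therefore be as costly, up to a constant factor, as serving every budget up to the larger one.

\section{What a frontier can guarantee}\label{sec:sharing}

Theorem~\ref{thm:lower} treats one shape of frontier. We now treat all of them.

A \emph{menu} is a list of integer pairs $(b_j,g_j)$, $1\le j\le k$, with $b_j\ge1$ and $0\le g_j\le b_j$. Entry $j$ describes a code of $b_j$ bits that divides the state by $2^{g_j}$. A \emph{schedule} up to time $H$ is a list $a$ of nondecreasing functions
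\[
a_j:\{0,\dots,H\}\to\{0,\dots,b_j\}\qquad\text{with}\qquad\sum_ja_j(t)\le t.
\]
It shares the channel among the codes, with $a_j(t)$ bits of code $j$ due by time $t$. Its \emph{gain} is that of the best single truncated code:
\[
h_a(t)=\max\Bigl\{0,\ \max_j\bigl(a_j(t)-b_j+g_j\bigr)\Bigr\}.
\]
A general progressive code has much more freedom. It can send parities of several codewords, choose the next code from the bits already sent, or use unrelated partitions. In the worst case this freedom is worth almost nothing.

\begin{theorem}[Time sharing is optimal in the worst case]\label{thm:sharing}
Fix a menu and let $G=\max_jg_j$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose a family has $p_0^*\le N$ and $p_{b_j}^*\le N2^{-g_j}$ for all $j$. For every schedule $a$ up to time $H$, some progressive code has $q_t\le N2^{-h_a(t)}$ for all $t\le H$.
\item Let $m=2^{b_1+\dots+b_k}$ and $N=2^Gm^2$. There is an explicit coordinate family of $m$ tasks, on fewer than $2N$ coordinates, with $p_{b_j}^*\le(G+1)N2^{-g_j}$ for all $j$ and with the following property. For every chain and every $H$, some schedule $a$ satisfies
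\begin{equation}\label{eq:sharing}
\boxed{\,q_t\ge\frac{N2^{-h_a(t)}}{2^{12}k^3(H+1)^4}\qquad(0\le t\le H).\,}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take an optimal $b_j$-bit code for each $j$, and send their bits in order of due time. At most $t$ bits are due by time $t$, so none is late. Lemma~\ref{lem:trunc} gives the bound.

(b) \emph{The family.} Let $\U=\prod_j\F_{2^{b_j}}$ and $x_j(u)=u_j$. For each $y\in\{0,\dots,G\}$, take a layer with $N2^{-y}$ coordinates, active set $\{j:g_j>y\}$, and densities $\pi_j=2^{y-g_j}$. A set on which $u_j$ is constant reads at most $N2^{-g_j}$ coordinates of each layer, whether or not $j$ is active there. This proves the bound on $p_{b_j}^*$.

\emph{Two inequalities.} Fix a chain, and let $C_t(u)$ be the cell of $\Pcal_t$ containing $u$. For nonempty $C\subseteq\U$, put
\[
\mu_{C,j}(u)=\frac{\#\{v\in C:v_i=u_i\text{ for all }i\le j\}}{\#\{v\in C:v_i=u_i\text{ for all }i<j\}},
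\]
with $0/0=0$. This depends only on $u_1,\dots,u_j$, and its sum over $u_j$ is at most $1$. For $u\in C$ we have $\prod_j\mu_{C,j}(u)=1/|C|$. Write $\mu_{t,j}$ and $\nu_{t,I}$ for $\mu_{C,j}(u)$ and $\nu_{C,I}(u)$ with $C=C_t(u)$. For uniform $u\in\U$ we claim that
\begin{align}
\E\,\frac{\nu_{t,I}}{\prod_{j\in I}\mu_{t,j}}&\le1&&\text{for all }I\subseteq[k],\label{eq:E1}\\
\E\prod_{j\in J}2^{b_j}\mu_{t_j,j}&\le2^t&&\text{for all }J\subseteq[k]\text{ and all times }t_j\le t.\label{eq:E2}
\end{align}

Conditionally on $C_t(u)=C$, the expectation in \eqref{eq:E1} equals
\[
\sum_{u\in C}\nu_{C,I}(u)\prod_{j\notin I}\mu_{C,j}(u).
\]
Extend the sum to all of $\U$. For fixed $(u_j)_{j\in I}$, sum out the other coordinates in decreasing order of index; the product contributes at most $1$. The remaining sum of $\nu_{C,I}$ equals $1$.

For \eqref{eq:E2}, fix $C\in\Pcal_t$. Because the partitions are nested, $C$ lies in a single cell $C^{j}\in\Pcal_{t_j}$ for each $j\in J$. The contribution of $C$ to the expectation is
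\[
\sum_{u\in C}\ \prod_{j\notin J}2^{-b_j}\prod_{j\in J}\mu_{C^{j},j}(u),
\]
which is at most $1$ by the same summation. There are at most $2^t$ cells $C$.

\emph{A typical task.} Let $M=H+1$. If $q_t>N/2$, then \eqref{eq:sharing} holds at time $t$ for any schedule. Call the other times $t\le H$ \emph{relevant}. For relevant $t$, let $y(t)\ge0$ be the integer with
\begin{equation}\label{eq:level}
N2^{-y(t)-2}<q_t\le N2^{-y(t)-1}.
\end{equation}
Every task reads all of layer $G$, so $y(t)<G$. Each cell of $\Pcal_t$ reads at most half of layer $y(t)$. Let $\Phi_t$ denote $\Phi_{C_t(u)}(u)$ in that layer. Consider the three conditions
\begin{gather}
\Phi_t>\frac1{4M}\quad\text{for every relevant }t,\label{eq:T1}\\
\sum_{t=0}^H\ \sum_{\emptyset\ne I\subseteq[k]}k^{-|I|}\frac{\nu_{t,I}}{\prod_{j\in I}\mu_{t,j}}\le8M,\label{eq:T2}\\
\sum_{t=0}^H\ \sum_{\emptyset\ne J\subseteq[k]}\ \sum_{(t_j)\in\{0,\dots,t\}^J}(kM)^{-|J|}\,2^{-t}\prod_{j\in J}2^{b_j}\mu_{t_j,j}\le8M.\label{eq:T3}
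\end{gather}
By Lemma~\ref{lem:spread} and a union bound over $t$, condition \eqref{eq:T1} fails with probability at most $1/4$. By \eqref{eq:E1} and \eqref{eq:E2}, the left sides of \eqref{eq:T2} and \eqref{eq:T3} each have expectation at most $M((1+1/k)^k-1)<2M$. By Markov's inequality, each of these conditions fails with probability less than $1/4$. Fix a task $u$ that satisfies all three.

\emph{The schedule.} We define the schedule from what the chain reveals about this one task. Put $\lambda=8kM^2$ and
\[
a_j(t)=\max\Bigl\{0,\ \max_{t'\le t}\floor{\log\bigl(2^{b_j}\mu_{t',j}/\lambda\bigr)}\Bigr\}.
\]
Each $a_j$ is nondecreasing and at most $b_j$. Given $t$, let $J=\{j:a_j(t)>0\}$, and let $t_j\le t$ attain the inner maximum. If $J\ne\emptyset$, a single term of \eqref{eq:T3} gives
\[
2^{\sum_ja_j(t)}\le\prod_{j\in J}\frac{2^{b_j}\mu_{t_j,j}}{\lambda}\le8M\cdot2^t\cdot(8M)^{-|J|}\le2^t.
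\]
Thus $a$ is a schedule.

Now let $t$ be relevant, and put $\kappa=1/(64k^2M^2)$. If $\mu_{t,j}\le\kappa\pi_j$ for every label $j$ active in layer $y(t)$, then \eqref{eq:T2} gives
\[
\Phi_t\le8M\sum_{\emptyset\ne I\subseteq[k]}(k\kappa)^{|I|}
=8M\bigl((1+k\kappa)^k-1\bigr)\le16Mk^2\kappa=\frac1{4M}.
\]
This contradicts \eqref{eq:T1}. Hence some $j$ has $\mu_{t,j}>\kappa2^{y(t)-g_j}$, and
\[
2^{h_a(t)}\ge2^{a_j(t)-b_j+g_j}\ge\frac{2^{g_j}\mu_{t,j}}{2\lambda}>\frac{2^{y(t)}}{2^{10}k^3M^4}.
\]
Together with \eqref{eq:level}, this is \eqref{eq:sharing}.
\end{proof}

The error in \eqref{eq:sharing} is polynomial in the length of the menu. We can therefore afford one entry for every budget.

\begin{corollary}[Every frontier has a worst-case realization]\label{cor:profile}
Let $H\ge2$, and let $g:\{0,\dots,H\}\to\mathbb Z$ have $g(0)=0$ and increments in $\{0,1\}$. There are a number $N$ and a coordinate family such that, up to factors $H^{O(1)}$ and for $t\le H$:
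\begin{enumerate}[label=\textup{(\alph*)}]
\item the frontier is $p_t^*=N2^{-g(t)}$;
\item the state budgets that one progressive code can meet are exactly those that dominate $N2^{-h_a(t)}$ for some schedule $a$ of the menu $(j,g(j))_{1\le j\le H}$.
\end{enumerate}
Conversely, every frontier has the form in \textup{(a)} up to a factor $2$.
\end{corollary}

\begin{proof}
Use the family of Theorem~\ref{thm:sharing}(b) for this menu. The two parts of that theorem give (b) and the upper bound in (a). Every schedule satisfies $a_j(t)-j+g(j)\le g(a_j(t))\le g(t)$, so $h_a(t)\le g(t)$. For the lower bound in (a), apply \eqref{eq:sharing} to the chain that has one cell before time $t$ and equals an optimal $t$-bit partition from then on. For the converse, take $N=p_0^*$ and $g(t)=\floor{\log(p_0^*/p_t^*)}$, and use Lemma~\ref{lem:trunc}.
\end{proof}

The factors $H^{O(1)}$ are polylogarithmic in the size $2^H$ of the advice alphabet.

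\section{The price in advice bits}\label{sec:bits}

Theorem~\ref{thm:sharing} reduces the cost of keeping up with the frontier to a scheduling question. On suitable menus, a code is useless until almost all of its bits have been sent. A schedule then behaves like a sequence of bids in online bidding \cite{CKNY}, where every unsuccessful bid must still be paid. We use the classical recurrence behind that problem in the following form.

\begin{lemma}[Bidding recurrence]\label{lem:bid}
Let $1<\beta<4$, and put
\[
\vartheta=\arccos(\sqrt\beta/2),\qquad \ell_0=\ceil{\pi/\vartheta},\qquad
U_\ell=\beta^{(\ell-1)/2}\,\frac{\sin\ell\vartheta}{\sin\vartheta}.
\]
Then $U_0=0$, $U_1=1$ and $U_{\ell+1}=\beta(U_\ell-U_{\ell-1})$. Suppose that $S_0=0$, that $S_1,\dots,S_R>0$, and that $S_{\ell+1}\le\beta(S_\ell-S_{\ell-1})$ for $1\le\ell<R$. Then $S_R\le\ell_02^{\ell_0-2}S_1$.
\end{lemma}

\begin{proof}
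The recurrence follows from $\sin(\ell+1)\vartheta+\sin(\ell-1)\vartheta=\sqrt\beta\sin\ell\vartheta$. Put $\sigma_v=\beta(S_v-S_{v-1})-S_{v+1}\ge0$. By induction,
\[
S_\ell=S_1U_\ell-\sum_{v=1}^{\ell-1}\sigma_vU_{\ell-v}.
\]
Since $U_1,\dots,U_{\ell_0-1}>0$, we have $S_\ell\le S_1U_\ell$ for $\ell\le\min\{R,\ell_0\}$. But $U_{\ell_0}\le0$, so $R<\ell_0$. Finally, $U_R\le R2^{R-1}\le\ell_02^{\ell_0-2}$.
\end{proof}

\begin{theorem}[Four times the bits are necessary and sufficient]\label{thm:four}
Every family has a progressive code with $q_{4b}\le p_b^*$ for all $b$. In contrast, $\gamma(\alpha)>0$ for every $1\le\alpha<4$, and
\begin{equation}\label{eq:gamma}
\boxed{\,\gamma(\alpha)=4^{-(\pi+o(1))/\sqrt{4-\alpha}}\qquad\text{as }\alpha\uparrow4.\,}
\end{equation}
The lower bounds are attained by coordinate families.
\end{theorem}

\begin{proof}
\emph{The factor four.} Concatenate optimal codes of lengths $1,2,4,\dots$. If $2^{j-1}<b\le2^j$, the code of length $2^j$ is complete by time $2^{j+1}-1<4b$.

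\emph{Lower bound on $\gamma$.} Choose an integer $L\ge2$ with
\[
\beta:=\alpha\,\frac{L+1}{L-1}<4,
\]
and take $\vartheta$ and $\ell_0$ from Lemma~\ref{lem:bid}. Define $e_1=L^2$ and $e_{j+1}=e_j+\floor{e_j/L}$. Then
\[
e_j\ge Lj,\qquad \Bigl(1+\frac1{2L}\Bigr)e_j\le e_{j+1}\le\Bigl(1+\frac1L\Bigr)e_j.
\]
Let $k$ be the least index with $e_k>L^2\ell_02^{\ell_0}$. We have
\begin{equation}\label{eq:sum}
E:=\sum_{j=1}^ke_j\le(2L+1)e_k\le6L^3\ell_02^{\ell_0}.
\end{equation}
For an integer $s\ge1$, take the menu $(b_j,g_j)=(se_j,sj)$ and the horizon $H=4b_k$. We claim that every schedule $a$ satisfies
\begin{equation}\label{eq:miss}
h_a(\floor{\alpha b_j})\le g_j-s\qquad\text{for some }j.
\end{equation}

Suppose not. Since $g_j-s\ge0$, each $j$ then has an index $i=i(j)$ with
\[
a_i(\floor{\alpha b_j})-b_i+g_i>g_j-s.
\]
As $a_i\le b_i$, this forces $i\ge j$. It also gives
\begin{equation}\label{eq:paid}
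a_i(\floor{\alpha b_j})>b_i-g_i\ge(1-1/L)\,se_i.
\end{equation}
Put $i_0=0$ and $i_{\ell+1}=i(i_\ell+1)$. These indices increase strictly until some $i_R=k$. Let $S_\ell=e_{i_1}+\dots+e_{i_\ell}$, with $S_0=0$. By time $\floor{\alpha b_{i_\ell+1}}$, each of the distinct codes $i_1,\dots,i_{\ell+1}$ has received the number of bits in \eqref{eq:paid}. Hence
\[
(1-1/L)\,S_{\ell+1}\le\alpha e_{i_\ell+1}\qquad(0\le\ell<R).
\]
For $\ell=0$ this gives $S_1\le4L^2$. For $\ell\ge1$ it gives $S_{\ell+1}\le\beta e_{i_\ell}=\beta(S_\ell-S_{\ell-1})$. Lemma~\ref{lem:bid} now yields $e_k\le S_R\le L^2\ell_02^{\ell_0}$, contrary to the choice of $k$. This proves \eqref{eq:miss}.

The family of Theorem~\ref{thm:sharing}(b) has $m=2^{sE}$ tasks. By \eqref{eq:sharing} and \eqref{eq:miss}, every chain on it has, for some $j$,
\[
\frac{q_{\floor{\alpha b_j}}}{p_{b_j}^*}\ge\frac{2^s}{2^{12}k^3(4se_k+1)^4(sk+1)}.
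\]
Letting $s\to\infty$ gives $\gamma(\alpha)\ge1/E>0$. For $\alpha$ close to $4$, take $L=\ceil{(4-\alpha)^{-2}}$. Then $4-\beta\sim4-\alpha$. Since $\sin\vartheta=\frac12\sqrt{4-\beta}$, we get $\ell_0\sim2\pi/\sqrt{4-\alpha}$. The lower bound in \eqref{eq:gamma} follows from \eqref{eq:sum}.

\emph{Upper bound on $\gamma$.} Let $\alpha$ be close to $4$, and now define $\vartheta$ and $U_\ell$ with $\beta=\alpha$. Put $R=\floor{\pi/\vartheta}-2$. For $1\le\ell\le R+1$ we have $\sin\ell\vartheta\ge\sin\vartheta$, so $U_\ell\ge\alpha^{(\ell-1)/2}$. Given a family of $m\ge2$ tasks, set
\[
f_\ell=D(U_\ell-U_{\ell-1})=DU_{\ell+1}/\alpha\qquad(1\le\ell\le R),
\]
where $D>0$ is chosen so that $f_R=\ceil{\log m}$. Then all $f_\ell$ are positive, $f_1=D$, and
\[
D\le\alpha^{1-R/2}\ceil{\log m}.
\]
Concatenate optimal codes of lengths $\floor{f_1},\dots,\floor{f_R}$.

If $b\le D$, then $q_{\floor{\alpha b}}\le p_0^*\le2^Dp_b^*$. If $D<b\le f_R$, let $\ell\ge2$ be the least index with $f_\ell\ge b$. The $\ell$th code has at least $b$ bits and is complete by time
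\[
f_1+\dots+f_\ell=DU_\ell=\alpha f_{\ell-1}<\alpha b.
\]
So $q_{\floor{\alpha b}}\le p_b^*$. The same holds for $b>f_R$, because the frontier is constant from $\ceil{\log m}$ on. Therefore $\gamma(\alpha)\le\alpha^{1-R/2}$, and $R\sim2\pi/\sqrt{4-\alpha}$ completes the proof.
\end{proof}

The losses do not depend on exact recovery. At tolerance $\eps>0$, replace $r(C)$ by the least $p$ for which the optimal branchwise error $E_p^{\max}(C)$ is at most $\eps$. As in \cite{Katende}, $E_p^{\max}(C)$ is the infimum, over continuous encoders into $\R^p$ and task-specific decoders, of the largest Euclidean error over the tasks of $C$ and the unit ball. We exclude families in which every task has cost zero.

\begin{corollary}[Positive tolerance]\label{cor:tol}
Corollary~\ref{cor:price} and Theorems~\ref{thm:sharing} and~\ref{thm:four} hold at every fixed tolerance $\eps>0$, with the coordinate tasks multiplied by a common scalar.
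\end{corollary}

\begin{proof}
The new cost is monotone. It is subadditive because encoders can be concatenated. The upper bounds use nothing else. For the lower bounds, multiply all tasks by a number greater than $\eps\sqrt m$. Every nonzero singular value of every stack then exceeds $\eps\sqrt m$. By \cite[Theorem~2.7]{Katende}, $E_p^{\max}(C)\ge\sigma_{p+1}(T_C)/\sqrt{|C|}$, where $\sigma_{p+1}$ is the $(p+1)$st singular value. Thus the cost of every cell equals its rank.
\end{proof}

They also occur when each task has a single output.

\begin{corollary}[Scalar tasks]\label{cor:scalar}
For families of rank-one tasks, \eqref{eq:priceB} still holds, and the loss is still polynomial in the number of tasks for every $\alpha<4$.
\end{corollary}

\begin{proof}
Fix a family and a horizon $H$. Replace each task of rank $d$ by $2^Hd$ functionals from its row space, any $d$ of which span that space. This does not increase any $p_b^*$. Given a chain for the new family, assign each original task to a cell of $\Pcal_H$ that contains at least $d$ of its functionals, and to the ancestors of that cell. The result is a chain for the original family whose values $q_t$, $t\le H$, are no larger. Apply this to the examples of Theorems~\ref{thm:lower} and~\ref{thm:four}. In the latter, the new family has $2^{O(s)}$ tasks for fixed $\alpha$.
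\end{proof}

\section{Relation to earlier theory and limits of the novelty claim}

The one-shot frontier, the overlap deficit and the singular-value bound are due to Katende \cite{Katende}. For one budget, \eqref{eq:frontier} is an instance of the submodular load balancing problem of Svitkina and Fleischer \cite{SF}. Their lower bounds concern the number of oracle queries needed to find one good partition. The bounds here concern whether good partitions can be nested at all.

Questions about nesting have two established forms. In source coding, Equitz and Cover \cite{EC} characterized when a description can be refined without loss. Lastras and Berger \cite{LB} showed that under squared error the loss is at most half a bit per sample at each stage. In metric clustering, Dasgupta and Long \cite{DL} and Lin, Nagarajan, Rajaraman and Williamson \cite{LNRW} built hierarchies within a constant factor of optimal at every level. Arutyunova and R\"oglin \cite{AR} determined the exact constants for radius and diameter objectives. In their terminology, $\Lambda_1$ is a price of hierarchy for stacked rank, and Corollary~\ref{cor:price} shows that this price is polynomial.

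Several tools are borrowed. Doubling and the constant $4$ belong to online bidding. The closest precedent for Theorem~\ref{thm:four} is the work of Chrobak, Kenyon, Noga and Young \cite{CKNY}, who transferred the bidding bound to the number of facilities in incremental medians. Here the factor multiplies the logarithm of the number of cells. The recurrence in Lemma~\ref{lem:bid} is familiar from search with a bounded range \cite{LS,BDD}. Lemma~\ref{lem:spread} is an elementary second-moment form of the principle that a random set contains a member of a spread family \cite{Rossman,ALWZ}. The layers use affine hashing \cite{CW}, and coding by binary expansions of cumulative weights follows Gilbert and Moore \cite{GM}.

To our knowledge, the exponents $1/4$ and $1/5$, the realization theorem for time sharing, and the resulting threshold and asymptotic law for advice bits are new.

\section{Scope and conclusion}

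The upper bounds are existence statements. They start from optimal one-shot codes, which are NP-hard to find \cite[Corollary~2.5]{Katende}. The two sides of \eqref{eq:pricem} differ by a factor of order $(\log m)^{1/5}$. We determine $\gamma(\alpha)$ at $\alpha=1$, for $\alpha\ge4$, and asymptotically as $\alpha\uparrow4$, but give no closed form in between. For scalar tasks, the exponent $1/4$ and the threshold $4$ are sharp; the exponent in terms of $m$ is not determined.

The task-information--state frontier is exact at each budget, but in general no single stream of advice follows it. Under bounded overlap one stream comes close. Under arbitrary overlap, the bits that reduce the state early can be useless later, and the cost of following the frontier is a factor $m^{1/5+o(1)}$ in state or a factor $4$ in bits.

\end{document}
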